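# Whole-sequence convergence and exact complexity of an active set gradient method for ℓ₁ optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Dai proved that the accumulation points of their nonmonotone active set gradient method for ℓ₁ optimization are stationary. We strengthen this conclusion for the unmodified method when the smooth term has a locally Lipschitz gradient. The whole sequence converges if it has an accumulation point at which the objective has the Kurdyka–Łojasiewicz property, or near which the smooth term is convex. This holds although the stepsizes may tend to zero and the usual relative error condition may fail. For a globally Lipschitz gradient and an objective bounded below, residual $\epsilon$ is reached in $O(\sqrt n\,\epsilon^{-5/2}+n)$ iterations, and this order is attained for $2\le n\le\epsilon^{-2}$. Under a local error bound, which holds for all ℓ₁-regularized least squares and logistic regression problems, the convergence is R-linear, and the active set estimate is eventually exact at least once in every $M+1$ iterations, where $M$ is the line search memory. Neither strict complementarity nor isolatedness of the limit is needed.

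## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1, \tag{1.1}$$

in which $\mu>0$ and $f$ has a continuous gradient $g$. Its most familiar instance is the ℓ₂-ℓ₁ problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1. \tag{1.2}$$

Many methods for (1.1) are built on shrinkage; see, e.g., [4]. Wright et al. [20] combined it with the Barzilai–Borwein steplength [3] and the nonmonotone line search of [10], and Hager et al. [11] obtained rates for that combination. Active set methods, such as the one analyzed in [19], also estimate the zero components of the solution. Cheng and Dai [8] proposed a gradient method whose estimate comes from an identification function of the type introduced in [9]. Their main theorem [8, Theorem 3.1] states that all accumulation points are stationary if the initial level set is bounded. They also showed that the estimate is exact near an isolated stationary point satisfying the strong second-order sufficient condition [8, Theorem 2.1]. They did not establish convergence of the sequence or a rate.

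Whole-sequence convergence for this line search has since been studied under the Kurdyka–Łojasiewicz (KL) property, following the monotone theory of [1, 2]. Qian and Pan [16] and Qian et al. [17] gave abstract frameworks. Liu et al. [14] allowed general decrease and error functions. Jia and Wang [13] treated proximal gradient methods with a locally Lipschitz gradient without assuming bounded iterates. These analyses combine a decrease condition with a relative error condition. Applied to $\phi$, the two conditions imply, near the limit,

$$\Phi_k-\phi(x^{k+1})\ \ge\ c\,\|x^{k+1}-x^k\|\operatorname{dist}(0,\partial\phi(x^{k+1})), \tag{1.3}$$

where $\Phi_k$ is the reference value of the line search and $c>0$.

Related active set methods have also been analyzed. For two-metric projection methods, Wu and Xie proved an $O(\epsilon^{-3})$ bound under bound constraints, which they improved by rescaling [21], and identification under strict complementarity [22]. Xia et al. [23] obtained identification without strict complementarity for a thresholded hybrid of proximal gradient and cubic Newton steps, again through a relative error estimate.

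The method of [8] falls outside these theories, because (1.3) can fail for it even when $f$ is a convex quadratic (Theorem 4.2). The direction $d_i=-x_i$ can move a variable a long way with no gain in the objective. We therefore charge to the objective only the gradient part of each step. The moves toward zero are bounded by telescoping the ℓ₁ norm, and the remaining sign changes are counted separately. For a locally Lipschitz $g$, we obtain the following results.

(a) If the KL property holds at one accumulation point, the sequence converges and has finite length. If $f$ is convex near one accumulation point, the sequence converges (Theorem 3.1).

(b) If $g$ is globally Lipschitz and $\phi$ is bounded below, the worst-case number of iterations needed to reach residual $\epsilon$ has exact order $\sqrt n\,\epsilon^{-5/2}$ for $2\le n\le\epsilon^{-2}$ (Theorems 3.2 and 4.1). In particular, the $O(\epsilon^{-2})$ bound of the proximal gradient method does not carry over.

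(c) KL exponent $1/2$ at an accumulation point gives the rate $O(k^{-2})$ for the objective values, and in general nothing better (Theorems 3.3 and 4.2).

(d) Under an error bound that allows nonisolated and degenerate solutions, the convergence is R-linear, and the zero components are eventually identified in every block of $M+1$ iterations. This covers every instance of (1.2) (Theorems 3.3 and 3.4, Corollary 3.1).

Local Lipschitz continuity of $g$ is stronger than the continuity assumed in [8]. On the other hand, we do not need a bounded level set.

Section 2 recalls the method and derives properties of its direction. Section 3 contains the convergence analysis, Section 4 the matching examples, and Section 5 the conclusions. We write $\|\cdot\|$ for the Euclidean norm, $x_I$ for the subvector indexed by $I$, $t_+=\max\{t,0\}$, $\mathcal G(x)=\{i:x_i=0\}$, and $\partial\phi(x)=g(x)+\mu\,\partial\|x\|_1$.

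## 2. Motivation and properties

We first state the method in a form that separates its different kinds of moves. Fix positive constants $\nu,c_1,c_2$ and $\lambda_{\min}\le\lambda_{\max}$. Let $S(y,t)_i=\operatorname{sgn}(y_i)(|y_i|-t)_+$ and

$$\psi(x)=S(x-\nu g(x),\nu\mu)-x,\qquad r(x)=\|\psi(x)\|,\qquad \rho(x)=\min\{c_1,c_2\sqrt{r(x)}\}.$$

The residual $r$ vanishes exactly at the stationary points. Put $\mathcal A(x)=\{i:|x_i|\le\rho(x)\}$ and let $\mathcal F(x)$ be its complement. Omitting the argument $x$, we divide $\mathcal A$ into

$$\mathcal A_1=\{i\in\mathcal A:|g_i|\le\mu\},\quad \mathcal O=\{i\in\mathcal A\setminus\mathcal A_1:x_ig_i\le0\},\quad \mathcal B=\{i\in\mathcal A\setminus\mathcal A_1:x_ig_i>0\}.$$

Let $v$ be the shortest element of $\partial\phi(x)$. Thus $v_i=g_i+\mu\operatorname{sgn}(x_i)$ if $x_i\ne0$, and $v_i=S(g,\mu)_i$ otherwise. For $\lambda\in[\lambda_{\min},\lambda_{\max}]$, the direction (2.1)–(2.4) of [8] is

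$$d_i=\begin{cases}-\lambda v_i,& i\in\mathcal F,\\ -v_i,& i\in\mathcal O\cup\mathcal B,\\ -x_i,& i\in\mathcal A_1.\end{cases} \tag{2.1}$$

**Algorithm 2.1** (Cheng and Dai [8]).

*Step 0.* Choose $x^0$, an integer $M\ge1$ and $\eta,\delta\in(0,1)$. Let $k=0$.

*Step 1.* Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and form $d^k$ from (2.1) at $x^k$.

*Step 2.* With $\Phi_k=\max\{\phi(x^j):(k-M+1)_+\le j\le k\}$, find the largest $\alpha_k\in\{1,\eta,\eta^2,\dots\}$ such that

$$\phi(x^k+\alpha_kd^k)\le\Phi_k-\delta\alpha_k^2\|d^k\|^2. \tag{2.2}$$

*Step 3.* Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one, and return to Step 1.

Since $\lambda_k$ is arbitrary, both steplength rules of [8] are covered. We omit the stopping test: if an iterate is stationary, the sequence is constant from then on.

To measure descent at $x$, define the concave functions

$$m_i(t)=\mu|x_i|-\mu|x_i+t|-g_it,\qquad m(z)=\sum_i m_i(z_i),$$

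and put $E=m(\psi)$. The number $\psi_i$ maximizes $m_i(t)-t^2/(2\nu)$, so $\psi_i/\nu$ is a supergradient of $m_i$ at $\psi_i$. Also, $-v_i$ is a supergradient of $m_i$ at $0$. Hence

$$m(z)\le E+\psi^T(z-\psi)/\nu\quad\text{for all }z, \tag{2.3}$$

$$\psi_i^2/\nu\le m_i(\psi_i)\le|v_i||\psi_i|\le\nu v_i^2. \tag{2.4}$$

In particular, $r^2\le\nu E$. The definition of $S$ also shows that

$$-\psi_i\ \text{ is the projection of }x_i\text{ onto }[\nu(g_i-\mu),\,\nu(g_i+\mu)]. \tag{2.5}$$

Let $u$ and $w$ agree with $d$ on $\mathcal F\cup\mathcal O$ and on $\mathcal A_1$, respectively, and vanish elsewhere. Set

$$\xi=\min\Big\{c_1,\ c_2^2,\ \frac{\nu c_2^2}{\lambda_{\max}}\Big\},\qquad \sigma(\alpha)=\frac{\alpha\|u\|^2}{\max\{1,\lambda_{\max}\}}+\sum_{i\in\mathcal A_1\cup\mathcal B}m_i(\alpha d_i).$$

We say that component $i$ *overshoots* in the step $\alpha d$ if $i\in\mathcal B$ and $x_i(x_i+\alpha d_i)<0$. The next lemma gives descent estimates that remain valid when signs change.

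**Lemma 2.1.** *There is $c>0$, depending only on the parameters of the algorithm, such that the following hold for all $x$ and all $\alpha\in(0,1]$.*

(i) *If $i\in\mathcal O$, or if $i\in\mathcal F$ and $|x_i|>r$, then $\psi_i=-\nu v_i$. If $i\in\mathcal F$ and $|d_i|>|x_i|$, then $|x_i|\ge\xi$.*

(ii) $m(\alpha d)\ge\sigma(\alpha)-\frac{\mu}{2\xi}\alpha^2\|d\|^2$.

(iii) *The function $\sigma$ is nondecreasing on $(0,1]$, and $\sigma(\alpha)\ge c\alpha(E+\|u\|^2)$. If no component overshoots in the step $\alpha d$, then $\sigma(\alpha)\ge c\alpha(E+\|d-w\|^2)$.*

*Proof.* By the symmetry $(x_i,g_i)\mapsto(-x_i,-g_i)$, we may assume that $x_i\ge0$, and that $g_i<-\mu$ when $i\in\mathcal O$.

(i) In both cases of the first assertion, the projection in (2.5) is smaller than $x_i$. It is therefore the right endpoint $\nu v_i$. Now let $i\in\mathcal F$ and $x_i<\xi$. Then $\rho<x_i<c_1$, so $\rho=c_2\sqrt r$ and

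$$r<x_i^2/c_2^2<x_i\min\{1,\nu/\lambda_{\max}\}.$$

The first assertion gives $|d_i|\le\lambda_{\max}r/\nu<x_i$.

(ii) For $i\in\mathcal O$ we have $m_i(\alpha d_i)=\alpha d_i^2$. For $i\in\mathcal F$,

$$m_i(\alpha d_i)=\alpha d_i^2/\lambda-2\mu(-x_i-\alpha d_i)_+.$$

If the positive part is nonzero, then $x_i\ge\xi$ by (i), and it is at most $\alpha^2d_i^2/(4x_i)\le\alpha^2d_i^2/(4\xi)$. Summation proves (ii).

(iii) For $i\in\mathcal F\cup\mathcal O$, (2.4) bounds $m_i(\psi_i)$ by a constant multiple of $d_i^2$. For $i\in\mathcal A_1$, (2.5) gives $0\le-\psi_i\le x_i$, so

$$m_i(\alpha d_i)=\alpha(g_i+\mu)x_i\ge\alpha m_i(\psi_i)\ge0.$$

For $i\in\mathcal B$ we have $g_i>\mu$, and $t\mapsto m_i(-t)$ is increasing and concave on $[0,\infty)$. Since $0<-\psi_i\le\nu v_i$, it follows that

$$m_i(\alpha d_i)\ge\alpha\min\{1,1/\nu\}\,m_i(\psi_i).$$

If this component does not overshoot, then also $m_i(\alpha d_i)=\alpha d_i^2$. These facts give all three assertions. □

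From now on, an index $k$ denotes evaluation at iteration $k$. In particular, $\phi_k=\phi(x^k)$, $r_k=r(x^k)$, and $\sigma_k=\sigma(\alpha_k)$ is computed at $x^k$. We also write $s_k=\|x^{k+1}-x^k\|$.

Our second lemma shows that a component cannot overshoot twice unless its partial derivative changes substantially or it takes a long step.

**Lemma 2.2.** *If component $i$ overshoots at iterations $k<k'$, then some $j$ with $k<j\le k'$ satisfies $|g_i^j-g_i^k|>2\mu$ or $|x_i^{j+1}-x_i^j|\ge\xi$.*

*Proof.* By symmetry, let $x_i^k>0$, so that $g_i^k>\mu$ and $x_i^{k+1}<0$. Suppose that no such $j$ exists. Then $g_i^j>-\mu$ for $k<j\le k'$.

If $x_i^j\le0$ for one of these $j$, then $i\notin\mathcal B^j$. Moreover, $x_i^{j+1}\le0$. This is clear if $i\in\mathcal A_1^j$. If $i\in\mathcal O^j$, then $g_i^j>\mu$ and $d_i^j<0$. If $i\in\mathcal F^j$, a sign change would require a step of length at least $\xi$, by Lemma 2.1(i). Induction gives $i\notin\mathcal B^{k'}$, a contradiction. □

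The third lemma bounds the length of the trajectory without any estimate of $w^k$.

**Lemma 2.3.** *Let $I\supset\mathcal A^k$ for $p\le k<q$. Let $K$ be the number of pairs $(k,i)$, $p\le k<q$, such that component $i$ overshoots at iteration $k$. Then*

$$\sum_{k=p}^{q-1}\|x^{k+1}-x^k\|_1\le\|x_I^p\|_1-\|x_I^q\|_1+2\sqrt n\sum_{k=p}^{q-1}\alpha_k\|u^k\|+2\Big(K\sum_{k=p}^{q-1}s_k^2\Big)^{1/2}.$$

*Proof.* For real $t,t'$, with $[0,t]$ denoting the segment between $0$ and $t$,

$$|t'-t|=|t|-|t'|+2\operatorname{dist}(t',[0,t]).$$

Apply this with $t=x_i^k$ and $t'=x_i^{k+1}$ for $i\in I$. The distance is at most $|t'-t|$, and it vanishes unless $i\in\mathcal F^k\cup\mathcal O^k$ or component $i$ overshoots. For $i\notin I$ we have $|x_i^{k+1}-x_i^k|=\alpha_k|u_i^k|$. Sum over $i$ and $k$, and apply the Cauchy–Schwarz inequality to $\|u^k\|_1$ and to the $K$ overshoot terms. □

## 3. Convergence analysis

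The following assumption is in force for the rest of the paper.

**Assumption 3.1.** *The gradient $g$ is locally Lipschitz continuous on $\mathbb R^n$.*

Fix a set $V$ that is either bounded or, if $g$ is globally Lipschitz, equal to $\mathbb R^n$. In the second case, let $L$ be the global Lipschitz constant. In the first case, note that $d$ and $\psi$ are bounded on bounded sets. Hence one ball contains $V$ and all the points $x^j$, $x^j+d^j$, $x^j+\psi^j$ with $k\le j\le k+M$ and $x^k\in V$. Let $L$ be a Lipschitz constant of $g$ on that ball. On the ball, or on $\mathbb R^n$ in the second case,

$$|\phi(x+z)-\phi(x)+m(z)|\le\tfrac L2\|z\|^2,\qquad \operatorname{dist}(0,\partial\phi(x+\psi))\le(L+1/\nu)\,r. \tag{3.1}$$

The second bound holds because $g(x+\psi)-g(x)-\psi/\nu\in\partial\phi(x+\psi)$. With $L_1=L/2+\mu/(2\xi)$, Lemma 2.1(ii) gives

$$\phi(x+\alpha d)\le\phi(x)-\sigma(\alpha)+L_1\alpha^2\|d\|^2,\qquad 0<\alpha\le1. \tag{3.2}$$

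Together with Lemma 2.1(iii), this shows that the line search terminates.

The letters $c,C$ denote positive constants that are independent of the iteration indices and may change from line to line. By (2.2), $\Phi_k$ is nonincreasing. Put $\Gamma_k=\Phi_k-\Phi_{k+M}$.

Jia and Wang [13, Proposition 5.1] proved the local estimate $s_k^2\le C\Gamma_k$ for proximal gradient steps. The first part of the next lemma is a counterpart for (2.1), with two further terms.

**Lemma 3.1.** *Let $x^k\in V$. With constants depending only on $L$, $\mu$ and the parameters,*

$$\Phi_k-\phi_k+\alpha_k(E_k+\|u^k\|^2)+s_k^2\le C\Gamma_k, \tag{3.3}$$

$$\alpha_k<1\ \Longrightarrow\ \alpha_kE_k\le Cs_k^2. \tag{3.4}$$

*If no component overshoots at iteration $k$, then*

$$\alpha_k\ge c\qquad\text{or}\qquad E_k\le C\alpha_k\|w^k\|^2. \tag{3.5}$$

*Proof.* Let $\vartheta=\delta/(2\delta+2L_1)$. For $k\le j<k+M$, add $1-\vartheta$ times (2.2) to $\vartheta$ times (3.2), both at iteration $j$. Since $\Phi_j\le\Phi_k$, this gives

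$$\Phi_k-\phi_{j+1}\ge\vartheta(\Phi_k-\phi_j+\sigma_j)+\tfrac\delta2s_j^2.$$

By induction,

$$\Phi_k-\phi_j\ge\vartheta^{M-1}\big[\vartheta(\Phi_k-\phi_k+\sigma_k)+\tfrac\delta2s_k^2\big],\qquad k<j\le k+M.$$

One of these $\phi_j$ equals $\Phi_{k+M}$, so (3.3) follows from Lemma 2.1(iii).

If $\alpha_k<1$, the trial stepsize $\alpha_k/\eta$ was rejected. Since $\Phi_k\ge\phi_k$, (3.2) yields

$$\sigma_k\le\sigma(\alpha_k/\eta)\le(L_1+\delta)s_k^2/\eta^2.$$

This proves (3.4). If there is no overshoot, it also gives

$$E_k+\|d^k-w^k\|^2\le C_0\alpha_k\big(\|d^k-w^k\|^2+\|w^k\|^2\big)$$

for a constant $C_0$. Thus either $\alpha_k>1/C_0$ or $E_k\le C_0\alpha_k\|w^k\|^2$. □

Recall that $\phi$ has the *KL property* at $x^*$ if there is a continuous concave function $\Theta$ on some $[0,t_0)$, with $\Theta(0)=0$ and a positive continuous derivative on $(0,t_0)$, such that

$$\Theta'(\phi(x)-\phi(x^*))\operatorname{dist}(0,\partial\phi(x))\ge1$$

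for all $x$ near $x^*$ with $0<\phi(x)-\phi(x^*)<t_0$. The exponent is $1/2$ if one can take $\Theta(t)=C\sqrt t$. The property holds everywhere when $f$ is semialgebraic or real analytic [5].

We can now prove the main theorem. Its last steps use the trapping argument of [2] and a quasi-Fejér argument in the manner of [6].

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $x^*$ be an accumulation point of a sequence $\{x^k\}$ generated by Algorithm 2.1. Then $x^*$ is stationary. Moreover:*

(i) *if $\phi$ has the KL property at $x^*$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$;*

(ii) *if $f$ is convex on a neighborhood of $x^*$, then $x^k\to x^*$.*

*Proof.* We may assume that no iterate is stationary. Then $s_k>0$ and $\Gamma_k>0$ for all $k$. Let $V$ be the unit ball about $x^*$, and put $\phi^*=\phi(x^*)$ and $R_k=\Phi_k-\phi^*$.

Since $\Phi_k\ge\phi_k$, we have $\lim\Phi_k\ge\phi^*$. Thus $0<\Gamma_k\le R_k$ and $\Gamma_k\to0$. Along a subsequence converging to $x^*$, (3.3) gives $\Phi_k-\phi_k\to0$, so $R_k\downarrow0$. Along the same subsequence, (3.3) and (3.4) give

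$$E_k\le C\big(\Gamma_k+\|d^k\|\sqrt{\Gamma_k}\big)\to0.$$

Hence $r(x^*)=0$.

Let $U$ be a ball about $x^*$ of radius $\omega\le1/2$, so small that $L\omega\le\mu$ and

$$r(x)\le\rho(x),\qquad \mathcal A(x)\subset\mathcal G(x^*)\qquad\text{for all }x\in U. \tag{3.6}$$

Consider a large $k$ with $x^k\in U$, and put $y^k=x^k+\psi^k$. One of the three terms in

$$R_k=(\Phi_k-\phi_k)+(\phi_k-\phi(y^k))+(\phi(y^k)-\phi^*)$$

is at least $R_k/3$. The first is at most $C\Gamma_k$ by (3.3), and the second is at most $CE_k$ by (3.1). So at least one of the following holds:

$$\text{(I)}\ \ \Gamma_k\ge cR_k,\qquad \text{(II)}\ \ E_k\ge cR_k,\qquad \text{(III)}\ \ \phi(y^k)-\phi^*\ge R_k/3.$$

Let $\zeta_k=\alpha_k(E_k+\|u^k\|^2)^{1/2}$. By (3.3), $\zeta_k^2\le C\Gamma_k$ and $\zeta_k\sqrt{E_k}\le C\Gamma_k$. Therefore

$$\zeta_k\le C\Gamma_k/\sqrt{R_k}\qquad\text{in cases (I) and (II)}. \tag{3.7}$$

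(i) For small $\omega$, the KL inequality applies at $y^k$ in case (III). By (3.1), it gives $1\le C\Theta'(R_k/3)\sqrt{E_k}$, whence $\zeta_k\le C\Theta'(R_k/3)\Gamma_k$. With the concave function $\chi(t)=\sqrt t+\Theta(t/3)$, we obtain in all three cases

$$\alpha_k\|u^k\|\le\zeta_k\le C\chi'(R_k)\Gamma_k\le C\big(\chi(R_k)-\chi(R_{k+M})\big).$$

Suppose that $p$ is large and $x^k\in U$ for $p\le k<q$. For these $k$ we have $s_k<\xi$, and each $g_i$ varies by at most $2L\omega\le2\mu$ on $U$. By Lemma 2.2, each component overshoots at most once in these iterations. Also, $\sum_{k=p}^{q-1}s_k^2\le CR_p$. Lemma 2.3 now gives

$$\sum_{k=p}^{q-1}s_k\le\|x_I^p\|_1-\|x_I^q\|_1+C\chi(R_p)\qquad\text{for every }I\supset\mathcal G(x^*). \tag{3.8}$$

Take $I=\mathcal G(x^*)$, so that $\|x_I^p\|_1\le\sqrt n\|x^p-x^*\|$. Choose a large $p$ with

$$(1+\sqrt n)\|x^p-x^*\|+C\chi(R_p)<\omega.$$

By (3.8) and induction on $q$, all later iterates lie in $U$. Letting $q\to\infty$ proves (i).

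(ii) Take $\omega$ so small that $f$ is convex on a ball containing $x$ and $x+\psi(x)$ for all $x\in U$. Then $x^*$ minimizes $\phi$ on that ball. In case (III), convexity and (3.1) give $R_k\le Cr_k$, so

$$\alpha_kr_k^{3/2}\le C\Gamma_k/\sqrt{r_k}\le C\Gamma_k/\sqrt{R_k}.$$

In cases (I) and (II), the bound $\alpha_kr_k^{3/2}\le C\Gamma_k/\sqrt{R_k}$ follows from (3.7), since $\alpha_kr_k^{3/2}\le C\zeta_k$.

At $x=x^k$, convexity gives $m(x^*-x)\ge\phi(x)-\phi^*\ge0$. Hence $\psi^T(x-x^*)\le\nu E$ by (2.3). By (3.6) and Lemma 2.1(i), $d_i=\lambda\psi_i/\nu$ on $\mathcal F$ and $d_i=\psi_i/\nu$ on $\mathcal O$. On $\mathcal A_1\cup\mathcal B$ we have $d_ix_i\le0$. On all of $\mathcal A$ we have $x_i^*=0$ and $|x_i|\le c_2\sqrt r$. Consequently,

$$d^T(x-x^*)\le\frac\lambda\nu\,\psi^T(x-x^*)+Cr^{3/2}\le C(E+r^{3/2}).$$

Using (3.3), we conclude that

$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\le C\Gamma_k/\sqrt{R_k}\le C\big(\sqrt{R_k}-\sqrt{R_{k+M}}\big).$$

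Thus $\|x^q-x^*\|^2\le\|x^p-x^*\|^2+C\sqrt{R_p}$ whenever $p$ is large and $x^p,\dots,x^{q-1}\in U$. The right side can be made arbitrarily small by the choice of $p$. By induction the iterates remain in $U$, and they converge to $x^*$. □

The next theorem makes stationarity quantitative, without the KL property or convexity. Let $T(\epsilon)$ be the first $k$ with $r_k\le\epsilon$.

**Theorem 3.2.** *Suppose that $g$ is $L$-Lipschitz on $\mathbb R^n$, $\|x^0\|\le D$ and $\phi(x^0)-\inf\phi\le D$. Then*

$$T(\epsilon)\le C\big(\sqrt n\,\epsilon^{-5/2}+n\big),\qquad 0<\epsilon\le1,$$

*where $C$ depends only on $L$, $D$, $\mu$ and the parameters of the algorithm.*

*Proof.* Take $V=\mathbb R^n$. It suffices to bound any integer $T\ge n$ such that $r_k>\epsilon$ for all $k<T$. All sums below run over $k<T$. Since $\sum\Gamma_k\le MD$ and $E_k\ge\epsilon^2/\nu$, (3.3) gives

$$\sum s_k^2\le C,\qquad \sum\alpha_k\le C\epsilon^{-2},\qquad \sum\alpha_k\|u^k\|\le C\epsilon^{-1}. \tag{3.9}$$

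Let $K$ be the number of overshoots in these iterations. Applying Lemma 2.2 to the consecutive overshoots of each component, we get

$$K\le n+\xi^{-2}\sum s_k^2+\frac1{2\mu}\sum\|g^{k+1}-g^k\|_1\le C\sqrt{nT}.$$

Lemma 2.3, with $I=\{1,\dots,n\}$, then yields

$$\sum\|x^{k+1}-x^k\|_1\le C\big(\sqrt n\,\epsilon^{-1}+(nT)^{1/4}\big). \tag{3.10}$$

At most $K$ iterations contain an overshoot. By (3.9), at most $C\epsilon^{-2}$ iterations satisfy the first alternative of (3.5). In every other iteration,

$$r_k^2\le C\alpha_k\|w^k\|^2\le C\sqrt{r_k}\,\|x^{k+1}-x^k\|_1,$$

because $|w_i^k|\le c_2\sqrt{r_k}$. Each such iteration contributes at least $c\epsilon^{3/2}$ to (3.10). Hence

$$T\le C\big(\sqrt n\,\epsilon^{-5/2}+\sqrt{nT}+(nT)^{1/4}\epsilon^{-3/2}\big).$$

Depending on which term is largest, $T$ is at most $C\sqrt n\,\epsilon^{-5/2}$, $Cn$, or $Cn^{1/3}\epsilon^{-2}$. □

For linear convergence we use an error bound of Luo–Tseng type [15, 18], taken with respect to a set on which both terms of $\phi$ are constant.

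**Assumption 3.2.** *There is $\kappa>0$ such that $\operatorname{dist}(x,X^*)\le\kappa\,r(x)$ for all $x$ near $x^*$, where*

$$X^*=\{z:\ f(z)=f(x^*),\ \|z\|_1=\|x^*\|_1\}.$$

This is weaker than the bound $\|x-x^*\|\le\kappa r(x)$ on which [8, Theorem 2.1] rests.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and let $x^*$ be an accumulation point of $\{x^k\}$.*

(i) *If $\phi$ has KL exponent $1/2$ at $x^*$, then $|\phi(x^k)-\phi(x^*)|=O(k^{-2})$.*

(ii) *If Assumption 3.2 holds, then $x^k\to x^*$ R-linearly.*

*Proof.* We keep the notation of the proof of Theorem 3.1 and again assume that no iterate is stationary. Once $x^k\to x^*$ is known, Lemma 2.2 shows that there are only finitely many overshoots. Then (3.5) holds for all large $k$.

(i) Here (III) implies (II), by the KL inequality and (3.1). Since $\|w^k\|^2\le nc_2^2r_k\le C\sqrt{E_k}$, (3.5) gives $\alpha_k\ge c\sqrt{E_k}$. In both cases (I) and (II), it follows that $\Gamma_k\ge cR_k^{3/2}$. Thus

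$$R_{k+M}^{-1/2}-R_k^{-1/2}\ge\tfrac12R_k^{-3/2}\Gamma_k\ge c,$$

and $R_k=O(k^{-2})$. Finally, $|\phi_k-\phi^*|\le CR_k$ by (3.3).

(ii) For $x$ near $x^*$, let $z$ be a nearest point of $X^*$. By (3.1), $\phi(x)-\phi^*\le m(z-x)+\frac L2\|z-x\|^2$. From (2.3) and Assumption 3.2 we therefore obtain

$$\phi(x)-\phi^*\le CE(x),\qquad \big|\|x\|_1-\|x^*\|_1\big|\le Cr(x). \tag{3.11}$$

The first inequality shows that (I) or (II) holds whenever $x^k\in U$, for small $\omega$. The proof of Theorem 3.1(i) thus applies with $\chi(t)=\sqrt t$, and $x^k\to x^*$. Taking $I=\{1,\dots,n\}$ and $q\to\infty$ in (3.8), and using (3.11), we find for all large $k$ that

$$\|x^k-x^*\|\le C\big(r_k+\sqrt{R_k}\big). \tag{3.12}$$

In case (II), (3.6) and (3.12) give $\|w^k\|^2\le\|x^k-x^*\|^2\le CE_k$. Then $\alpha_k\ge c$ by (3.5), and $\Gamma_k\ge cR_k$ by (3.3). So in both cases $R_{k+M}\le(1-c)R_k$. Since $s_k^2\le CR_k$, the convergence is R-linear. □

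We turn to identification. At a stationary point $z$ we have $\mathcal A(z)=\mathcal G(z)$. So if stationary points of larger support accumulate at $x^*$, the equality $\mathcal A(x)=\mathcal G(x^*)$ cannot hold throughout any neighborhood of $x^*$. The iterates still recover $\mathcal G(x^*)$, as the next theorem shows.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and that Assumption 3.2 holds at an accumulation point $x^*$. For all large $k$, we have $\mathcal A^k\subset\mathcal G(x^*)$, and $\mathcal A^j=\mathcal G(x^*)$ for every $j$ that maximizes $r_j$ over $W_k=\{k-M+1,\dots,k+1\}$.*

*Proof.* We may assume that no iterate is stationary. The inclusion follows from Theorem 3.3 and (3.6).

For large $t$, there is no overshoot at iteration $t$, and $\|u^t\|\le Cr_t$ by Lemma 2.1(i). Lemma 2.3 for a single step and (3.11) then give

$$s_t\le C(r_t+r_{t+1}). \tag{3.13}$$

Put $\bar r=r_j$, and choose $l\in\{k-M+1,\dots,k\}$ with $\phi_l=\Phi_k$. By (3.11), $R_k\le CE_l$. Hence (3.12) and (3.13) imply

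$$\|x^t-x^*\|\le C\big(\bar r+\sqrt{E_l}\big),\qquad t\in W_k. \tag{3.14}$$

It suffices to prove $E_l\le C\bar r^2$. Indeed, this gives $\|x^j-x^*\|\le Cr_j\le\rho(x^j)$ for large $k$, so that $\mathcal G(x^*)\subset\mathcal A^j$. We distinguish two cases.

Suppose first that $\alpha_t<1$ for all large $t$. If $E_l>\bar r^2$, then (3.14) gives $\|w^l\|^2\le CE_l$, so $\alpha_l\ge c$ by (3.5). By (3.4) and (3.13), $E_l\le Cs_l^2\le C\bar r^2$.

Suppose next that $\alpha_t=1$ infinitely often. Call $i$ *misaligned* at $t$ if $x_i^t\ne0$ and $g_i(x^*)+\mu\operatorname{sgn}(x_i^t)\ne0$.

For large $t$, no index becomes newly misaligned. No component changes sign, since there is no overshoot and $s_t<\xi$. A zero component moves only if $|g_i^t|>\mu$, and it then takes the sign of $-g_i^t$. In that situation $g_i(x^*)=\mu\operatorname{sgn}(g_i^t)$, because $g^t\to g(x^*)$ and $|g_i(x^*)|\le\mu$.

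For a misaligned index and large $t$, $|v_i^t|$ is bounded away from zero. On $\mathcal F^t\cup\mathcal O^t$, however, $|v_i^t|\le r_t/\nu\to0$. Misaligned indices therefore belong to $\mathcal A_1^t\cup\mathcal B^t$. At a sufficiently late unit step $\mathcal B^t$ is empty, since $|d_i^t|>2\mu$ on that set and $s_t\to0$. This step sets all misaligned components to zero, and no misaligned index occurs afterwards.

For large $k$ it follows that $|v_i^l|\le|g_i^l-g_i(x^*)|$ for every $i$. By (2.4) and (3.14),

$$E_l\le\|v^l\|\,r_l\le C\bar r\big(\bar r+\sqrt{E_l}\big),$$

which gives $E_l\le C\bar r^2$. □

For the standard models, Assumption 3.2 holds automatically. The verification is the classical argument through Hoffman's bound; compare [15, 18].

**Corollary 3.1.** *Let $f(x)=h(Ax)$, where $A$ is any matrix and $h$ is bounded below and twice continuously differentiable, with positive definite Hessian. From every starting point, Algorithm 2.1 converges R-linearly to a minimizer, and the conclusion of Theorem 3.4 holds. This applies to (1.2) and to ℓ₁-regularized logistic regression.*

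*Proof.* Since $\phi$ is coercive and convex, there is an accumulation point $x^*$, and it is a minimizer. The function $\ell(z)=\mu\|z\|_1+g(x^*)^Tz$ is nonnegative and polyhedral, and $\ell(x^*)=0$. As $g(x^*)$ lies in the range of $A^T$, the polyhedron

$$Z=\{z:Az=Ax^*,\ \ell(z)\le0\}$$

is contained in $X^*$. For $y$ near $x^*$,

$$\phi(y)-\phi(x^*)\ge c\|A(y-x^*)\|^2+\ell(y).$$

By Hoffman's theorem [12], the distance to the solution set of a consistent linear system is at most a constant times the violation of the system. Together with convexity, this gives

$$\operatorname{dist}(y,Z)^2\le C(\phi(y)-\phi(x^*))\le C\operatorname{dist}(0,\partial\phi(y))\operatorname{dist}(y,Z).$$

Take $y=x+\psi(x)$ and use (3.1) to obtain Assumption 3.2. □

## 4. Worst-case examples

This section shows that Theorem 3.2 and Theorem 3.3(i) are sharp. Both constructions work for every $\mu>0$ and every choice of the parameters of Algorithm 2.1.

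### 4.1. Sharpness of the complexity bound

As in the slow examples for steepest descent [7], one variable descends a long, gentle slope. Here the other variables are repeatedly lifted to height of order $\sqrt\epsilon$ and then returned across a flat region, where the line search accepts only very short steps.

**Theorem 4.1.** *There are $c,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $2\le n\le\epsilon^{-2}$, there exist $f$ with a $1$-Lipschitz gradient and $x^0$ with $\|x^0\|=1$ and $\phi(x^0)-\inf\phi\le2$ such that*

$$T(\epsilon)\ge c\sqrt n\,\epsilon^{-5/2}$$

*for every choice of the steplengths $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* Constants in this proof are independent of $n$ and $\epsilon$. Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$, and set

$$b=\frac{8\epsilon}\nu,\quad P=\sqrt{(n-1)b},\quad \beta=\min\Big\{1,\frac{c_2\sqrt\nu}2\Big\},\quad \gamma=\min\Big\{\frac14,\frac{\beta\lambda_{\min}}{32}\Big\}.$$

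Both $b/P$ and $bP$ are at most $C\sqrt\epsilon$. Define

$$\theta=\frac{\sum_iz_i}{(n-1)\sqrt b},\qquad \tau=\frac{y-1}P,\qquad a(\tau)=\big((\sin\tau)_+\big)^2,$$

$$h(x)=-\sin(b(y-1))-\gamma bP\,a(\tau)\sin\theta,\qquad f(x)=h(x)-\mu\sum_{i=1}^nx_i,$$

and take $x^0=(0,1)$.

We have $|a'|\le1$, the function $a'$ is $2$-Lipschitz, and $\|\nabla\theta\|=\|\nabla\tau\|=1/P$. Hence $\|\nabla h\|\le2b$. For small $\epsilon$, the Lipschitz constant of $\nabla h$ is at most $b^2+Cb/P\le1$, and $\phi\ge h\ge-2$. Also, $\phi=h$ on the nonnegative orthant, and $\phi(x^0)=0$.

Let $Q$ be the set on which $z_1=\dots=z_{n-1}$, $0\le\theta\le\beta$ and $1\le y\le1+1/b$. On $Q$,

$$\frac b4\le-\frac{\partial h}{\partial y}\le2b,\qquad -\frac{\partial h}{\partial z_i}=\frac{\gamma b\,a(\tau)\cos\theta}{\sqrt{n-1}}\ge0.$$

By (2.5), $\psi=-\nu\nabla h$ there. So $r\ge2\epsilon$ and, for small $\epsilon$, $z_i\le\beta\sqrt b\le\rho<1$. Thus $y$ is a free variable. The indices of $z$ belong to $\mathcal O$ if $a(\tau)>0$ and to $\mathcal A_1$ if $a(\tau)=0$.

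For $x^k\in Q$, the increment $\Delta_k=\tau_{k+1}-\tau_k$ satisfies

$$\frac{\lambda_{\min}}4\cdot\frac{\alpha_kb}P\le\Delta_k\le2\lambda_{\max}\frac{\alpha_kb}P\le\frac1{10}. \tag{4.1}$$

We call the iterations with $\tau_k\in(2j\pi,(2j+1)\pi)$ a *rising phase*, and those with $\tau_k\in[(2j+1)\pi,(2j+2)\pi]$ a *falling phase*, for $j\ge0$. Iteration $0$ leaves $z=0$.

In a rising phase, $\theta_{k+1}-\theta_k=\gamma(\alpha_kb/P)a(\tau_k)\cos\theta_k$, so

$$\frac{\gamma a(\tau_k)}{4\lambda_{\max}}\Delta_k\le\theta_{k+1}-\theta_k\le\frac{4\gamma}{\lambda_{\min}}\Delta_k.$$

The increments $\Delta_k$ of the phase sum to at most $4$. In a completed phase, those with $a(\tau_k)\ge1/2$ sum to at least $1$. So a rising phase increases $\theta$ by at most $\beta/2$, and a completed one increases it by at least $\beta_0=\gamma/(8\lambda_{\max})$.

In a falling phase, $\theta_{k+1}=(1-\alpha_k)\theta_k$. A completed falling phase has $\sum\Delta_k\ge3$, hence $\sum\alpha_k\ge1$ by (4.1) for small $\epsilon$. It therefore at least halves $\theta$.

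By induction, each rising phase starts with $\theta\le\beta/2$, and the iterates remain in $Q$ until $\tau$ exceeds $1/(bP)$. For small $\epsilon$, at least $1/(7bP)$ falling phases are thus completed by iteration $T(\epsilon)$.

It remains to count the iterations of one completed falling phase. For every $x^k\in Q$,

$$|\phi_k-\phi_{k+1}|\le C\alpha_kb^2. \tag{4.2}$$

When $a(\tau_k)>0$, this follows from $\|d^k\|\le Cb$. When $a(\tau_k)=0$, first change $z$, which leaves $h$ unchanged, and then change $y$ by at most $C\alpha_kb$.

Let $J$ be the shortest initial part of the falling phase with $\sum_{k\in J}\alpha_k\ge1$. This sum is at most $2$. By (2.2) and (4.2),

$$\delta\sum_{k\in J}s_k^2\le Cb^2\sum_{k\in J}\ \sum_{j=(k-M+1)_+}^k\alpha_j\le Cb^2.$$

During $J$, the norm $\|z\|=P\theta$ decreases by at least $\beta_0P/2$. The Cauchy–Schwarz inequality gives $|J|\ge cP^2/b^2$. Multiplying by the number of phases,

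$$T(\epsilon)\ge cP/b^3\ge c\sqrt n\,\epsilon^{-5/2}.\qquad\square$$

### 4.2. Sublinear convergence for a convex quadratic

Let $n=2$ and

$$f(x)=(x_2-1)^2/\lambda_{\min}-\mu(x_1+x_2). \tag{4.3}$$

Near the minimizer $x^*=(0,1)$ we have $\phi(x)=(x_2-1)^2/\lambda_{\min}+2\mu(-x_1)_+$, so the KL exponent is $1/2$. The next theorem shows that this exponent cannot replace Assumption 3.2 in Theorem 3.3(ii).

**Theorem 4.2.** *For (4.3) and $\lambda_k\equiv\lambda_{\min}$, there are starting points from which $x^k\to x^*$, $\alpha_k\to0$, and*

$$\phi(x^k)-\phi(x^*)\ge ck^{-2},\qquad \|x^k-x^*\|\ge ck^{-1/2}\qquad(k\ge1).$$

*Moreover, (1.3) fails for all large $k$, whatever positive constant is chosen in it.*

*Proof.* Write $x^k=(a_k,1+e_k)$, and put

$$\beta=\frac{2\nu c_2^2}{\lambda_{\min}},\qquad C_1=\frac{M8^M}{\delta\beta\lambda_{\min}}.$$

Choose $e_0>0$ small, with $C_1e_0\le1/4$, and let $a_0=\sqrt{\beta e_0/2}$. We prove by induction that

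$$a_k>0,\qquad 0<e_k\le e_0,\qquad \beta e_k/2\le a_k^2\le\beta e_k, \tag{4.4}$$

and that $t_k:=\alpha_k/e_k\le C_1$.

Assume (4.4) up to index $k$, and $t_j\le C_1$ for $j<k$. For $j\le k$, (2.5) gives $r_j=2\nu e_j/\lambda_{\min}$, so $\rho(x^j)^2=\beta e_j$. Hence $1\in\mathcal A_1^j$, $2\in\mathcal F^j$, and

$$a_{j+1}=(1-\alpha_j)a_j,\qquad e_{j+1}=(1-2\alpha_j)e_j,\qquad 0\le\phi_j-\phi_{j+1}\le4t_je_j^3/\lambda_{\min}.$$

For $j<k$ we have $\alpha_j\le1/4$, so $e_j\le2e_{j+1}$. Now (2.2) gives

$$\tfrac12\delta\beta t_k^2e_k^3\le\Phi_k-\phi_{k+1}\le\frac{4M8^{M-1}}{\lambda_{\min}}\,e_k^3\max_{j\le k}t_j. \tag{4.5}$$

Thus $t_k^2\le C_1\max_{j\le k}t_j$, which forces $t_k\le C_1$. In particular $\alpha_k\le1/4$, and

$$\sum_{j\le k}\alpha_j^2\le C_1\sum_{j\le k}\alpha_je_j\le C_1e_0/2\le1/8.$$

Step $j$ multiplies $a_j^2/e_j$ by $1+\alpha_j^2/(1-2\alpha_j)$. The product of these factors lies between $1$ and $\exp(1/4)<2$. This proves (4.4) at $k+1$.

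The sequences $a_k$ and $e_k$ decrease, and the limit of $x^k$ is stationary by Theorem 3.1. So $e_k\to0$, and therefore $a_k\to0$ and $\alpha_k\to0$. Since

$$1/e_{k+1}-1/e_k=2\alpha_k/e_{k+1}\le4C_1,$$

we get $e_k\ge c/k$. Both lower bounds follow.

Finally, (3.5) gives $\alpha_k\ge ce_k$, so $s_k\ge ce_k^{3/2}$. Also, $\operatorname{dist}(0,\partial\phi(x^{k+1}))\ge e_k/\lambda_{\min}$. The right side of (1.3) is thus at least a positive multiple of $e_k^{5/2}$, while the left side is at most $Ce_k^3$ by (4.5). □

Along this run, the subspace Barzilai–Borwein quotient of [8] equals $\lambda_{\min}/2$, so its safeguarded value is $\lambda_{\min}$. The example is therefore a run of the method ABB of [8], started with $\lambda_0=\lambda_{\min}$.

## 5. Conclusions

For a locally Lipschitz gradient, we have shown that the active set gradient method of Cheng and Dai converges as a whole sequence if the KL property or local convexity holds at one accumulation point. The proof does not need a relative error condition, which the method can violate. For globally Lipschitz gradients and objectives bounded below, the worst-case complexity has exact order $\sqrt n\,\epsilon^{-5/2}$ when $2\le n\le\epsilon^{-2}$. The method can be sublinear when $f$ is a convex quadratic, but it is R-linear on all ℓ₁-regularized least squares and logistic regression problems. On those problems, its active set estimate is eventually exact at least once in every $M+1$ iterations. We have not determined whether the estimate must be exact at every late iteration when the solution is not isolated.
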